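# The Price of the Angle: How Far Byzantine Workers Can Drag a Convex Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Byzantine–resilient aggregation rules keep the update within an angle $\alpha$ of the true gradient. We determine how far an adversary who respects this guarantee can move the model when the loss is smooth and convex. After $T$ steps, the worst–case distance to a minimizer grows as $T^{\sin^2(\alpha/2)}$, and the worst–case excess loss is of order $T^{-\cos\alpha}$ instead of $1/T$. For least squares in dimension $d$, the largest possible growth of the distance is exactly $(1/\cos\alpha)^{d-1}$. A single worker can run our attack against Krum, and a coalition can run it against Bulyan. We also find the exact threshold for a simple defense: a weight decay of strength $K/t$ bounds the drift and restores the rate $1/T$ if $K>\tan^2(\alpha/2)$, and does neither if $K<\tan^2(\alpha/2)$.

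## 1. Introduction

In distributed stochastic gradient descent (SGD), a master updates a model with gradients computed by workers that it cannot all trust. Since Blanchard et al. (2017), a standard requirement on the master's aggregation rule is that its output stay in a *cone* of angle $\alpha<\pi/2$ around the true gradient. The loss then keeps decreasing.

El Mhamdi, Guerraoui and Rouault (2018) showed that such rules can still lead to poor models. They attributed this to high dimension combined with non–convexity, and designed *Bulyan* to reduce the adversary's leeway on each coordinate. Later attacks exploit honest noise that is large compared with the gradient (Baruch et al., 2019; Xie et al., 2019).

Suppose instead that the loss is convex and that the guarantee holds at every step. Without an adversary, gradient descent never moves away from a minimizer. **How far can an adversary who never leaves the cone drag the model, and what does this cost in loss?**

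Existing analyses of inexact gradients do not answer this question, because they assume strong convexity, assume bounded iterates, or measure only the gradient norm (Section 6). We answer it with matching upper and lower bounds. Let $R$ be the initial distance to a minimizer, $L$ the smoothness constant, and $\kappa=\tan^2(\alpha/2)$. The worst cases after $T$ steps are as follows, with constants independent of the dimension.

| Setting | Squared distance | Excess loss |
|---|---|---|
| No adversary | at most $R^2$ | $\mathcal O(LR^2/T)$ |
| Convex loss | $\Theta(R^2\,T^{1-\cos\alpha})$ | $\Theta(LR^2\,T^{-\cos\alpha})$ |
| Least squares | $\Theta(R^2\,T^{\kappa})$ | $\Theta(LR^2\,T^{\kappa-1})$ |
| Convex loss, weight decay $K/t$ with $K>\kappa$ | $\mathcal O(R^2)$ | $\mathcal O(LR^2/T)$ |

Every positive angle therefore changes the *exponent* of convergence, and $\mathcal O(\log^2T)$ dimensions suffice for this to happen.

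We also settle the opposite regime for least squares, where $d$ is fixed and time is unlimited. The distance can grow by a factor arbitrarily close to $(1/\cos\alpha)^{d-1}$, and by no more. Keeping this factor bounded as $d$ grows requires an angle $\mathcal O(1/\sqrt d)$.

Section 2 gives the model and Section 3 the attacks. Section 4 proves that they are optimal and analyzes the defense. Section 5 runs the attack against Krum, GeoMed and Bulyan. Section 6 discusses related work.

## 2. Model

### 2.1. Distributed SGD

The loss $Q:\mathbb R^d\to\mathbb R$ is convex, has an $L$–Lipschitz gradient, and has a minimizer $x^*$. It is a *least squares* loss if it is also quadratic. We write $R=\|x_0-x^*\|$ and $G_t=\nabla Q(x_t)$. The master aggregates the gradients submitted at $x_t$ into a vector $F_t$, and for $t\ge1$ it sets

$$x_t=\frac{t}{t+K}\Big(x_{t-1}-\frac1L F_{t-1}\Big)+\frac{K}{t+K}\,x_0 .\tag{1}$$

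The case $K=0$ is the usual update. For $K>0$, the model is *anchored* to $x_0$ by a fading weight decay, as in the iteration of Halpern (1967).

After translating and rescaling, we assume from now on that $L=1$, $x^*=0$ and $Q(x^*)=0$. We fix $\alpha\in(0,\pi/2)$ and write

$$s=\sin\alpha,\qquad c=\cos\alpha,\qquad \kappa=\frac{1-c}{1+c},\qquad p_K=1-c-K(1+c).$$

Thus $p_K>0$ exactly when $K<\kappa$. Unspecified constants depend only on $\alpha$, $K$ and the exponent under discussion.

### 2.2. Adversary

The adversary is omniscient and controls $f$ of the $n$ workers. We describe its influence through the error $e_t=F_t-G_t$.

**Definition 1** ($\alpha$–run). *A possibly random sequence obeying (1) is an $\alpha$–run if $\mathbb E\|e_t\|^2\le s^2\,\mathbb E\|G_t\|^2$ at every step.*

This is the mean–square form of the cone condition. Our attacks are deterministic and satisfy $\|e_t\|\le s\|G_t\|$. They therefore also satisfy the inequality $\langle F_t,G_t\rangle\ge(1-\sin\alpha)\|G_t\|^2$ required by $(\alpha,f)$–Byzantine–resilience.

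### 2.3. Gradient aggregation rules

We recall three rules studied by El Mhamdi et al. (2018).

- *Krum* ($n\ge2f+3$) returns the submission with the smallest sum of squared distances to its $n-f-2$ nearest neighbors.
- *GeoMed* returns the submission with the smallest sum of distances to the others.
- *Bulyan* ($n\ge4f+3$) selects $n-2f$ submissions by repeatedly running Krum and removing the winner. On each coordinate, it averages the $n-4f$ selected values closest to their median.

Let the honest gradients $V_i$ be unbiased with variance at most $\rho^2\|G_t\|^2$. Any rule satisfying $\|F_t-G_t\|^2\le C\sum_i\|V_i-G_t\|^2$ then produces $\alpha$–runs with $s^2=C(n-f)\rho^2$, provided this is below $1$. This covers the robust rules of Allouah et al. (2023), including Krum. It also covers Bulyan with $C=9$: each median lies in the honest range, and the averaged values are no farther from it than the farthest honest value.

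## 3. Effective attack inside the cone

### 3.1. Intuition

In a narrow valley, the gradient is almost orthogonal to the direction of the minimizer. The cone then contains steps that lower the loss while moving the model outward. The adversary takes such steps by simulating a *negative* weight decay.

Suppose that the gradient makes an angle $\pi/2-\beta$ with $x$. For small steps, the relative gain in distance per relative drop in loss is at most $\sin\beta\,\sin(\alpha-\beta)/\cos\alpha$. This is largest at $\beta=\alpha/2$. We build a valley that keeps turning into new dimensions, so that this angle is maintained.

### 3.2. Attack over $T$ steps

**Proposition 1.** *Let $0\le K<\kappa$ and $p=p_K$. For every large $T$, there are a convex loss in dimension $\mathcal O(\log^2T)$ and a deterministic $\alpha$–run with*

$$\operatorname{dist}(x_T,\arg\min Q)^2=\Omega(R^2T^{p}),\qquad Q(x_T)=\Omega(R^2T^{p-1}).$$

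*For $K=0$, the same holds with a least squares loss and $p=\kappa$.*

*Proof.* Put $\gamma=p/2\in(0,1/2)$. Let $\theta=1-\gamma$ in the convex case and $\theta=1/2$ in the least squares case. In both cases, $\gamma+K=\kappa\theta$.

*Step 1: an ideal trajectory.* Work in the Hilbert space of functions of $\lambda>0$ that are square integrable for the measure $\lambda^{\kappa-1}d\lambda/\Gamma(\kappa)$. For real $t\ge1$, set

$$u=c\,t^{2\theta},\qquad \varphi=(2u)^{\kappa/2}e^{-u\lambda},\qquad \psi=\frac{2u\lambda-\kappa}{\sqrt\kappa}\,\varphi .$$

Under the probability density $\varphi^2$, the variable $2u\lambda$ has a Gamma law with mean and variance $\kappa$. Hence $\varphi$ and $\psi$ are orthonormal, and $\|\sqrt{u\lambda}\,\varphi\|^2=\kappa/2$. Also, $u\,\partial_u\varphi=-\frac{\sqrt\kappa}{2}\psi$.

Define the position $Y(t)=t^\gamma\varphi$, together with

$$\bar F(t)=-Y'(t)-\frac KtY(t)=\theta\sqrt\kappa\;t^{\gamma-1}(\psi-\sqrt\kappa\,\varphi),$$

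$$\bar G(t)=\frac{\theta\sqrt\kappa}{c}\,t^{\gamma-1}(\psi+\sqrt\kappa\,\varphi)=\frac{2\theta}{c}\,t^{\gamma-1}u\lambda\,\varphi .$$

The cosine of the angle between these two vectors is $(1-\kappa)/(1+\kappa)=c$, and $\|\bar F\|=c\|\bar G\|$. Therefore

$$\|\bar F(t)-\bar G(t)\|=s\|\bar G(t)\|,\qquad \|\bar G(t)\|=\Theta(t^{\gamma-1}),\qquad\langle\bar G(t),Y(t)\rangle=\Theta(t^{2\gamma-1}).\tag{2}$$

The operator $t\,\frac{d}{dt}$ preserves the functions of the form $\varphi$ times a polynomial in $u\lambda$. The norm of such a function does not depend on $t$. So $\|Y''(t)\|$ and $\|\bar G'(t)\|$ are $\mathcal O(t^{\gamma-2})$.

*Step 2: a loss with these gradients.* In the least squares case, $\bar G(t)=\lambda Y(t)$. Take $Q_1(x)=\frac12\langle x,\min(\lambda,1)\,x\rangle$ and $X(t)=Y(t)$. Then $\nabla Q_1(X(t))-\bar G(t)=-(\lambda-1)_+Y(t)$, whose norm is exponentially small in $t$.

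In the convex case, $\bar G(t)$ is a fixed positive multiple of $\sqrt u\,\lambda\varphi$. So $\lambda^{-1/2}\bar G(t)$ has a norm independent of $t$, and is a positive multiple of $\lambda^{1/2}Y(t)$. By the Cauchy–Schwarz inequality,

$$\langle\bar G(t'),Y(t)\rangle\le\langle\bar G(t),Y(t)\rangle\qquad\text{for all }t,t'\ge1.\tag{3}$$

Let $\mathcal C$ be the closed convex hull of $0$ and of all the $\bar G(t)$. Take

$$Q_1(x)=\max_{g\in\mathcal C}\Big(\langle g,x\rangle-\tfrac12\|g\|^2\Big),\qquad X(t)=Y(t)+\bar G(t).$$

This loss is convex, and its gradient is the projection onto $\mathcal C$, which is $1$–Lipschitz. By (2) and (3), $Y(t)$ is an outer normal to $\mathcal C$ at $\bar G(t)$. Hence $\nabla Q_1(X(t))=\bar G(t)$ and $Q_1(X(t))\ge\langle\bar G(t),Y(t)\rangle$.

In both cases $Q_1\ge Q_1(0)=0$, and

$$\nabla Q_1(X(t))=\bar G(t)+\mathcal O(t^{\gamma-2}),\qquad Q_1(X(T))=\Omega(T^{2\gamma-1}).\tag{4}$$

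*Step 3: finite dimension and discrete time.* Let $U$ be a power of two with $U/2\le u\le U$. In the expansion

$$e^{-u\lambda}=\sum_{m\ge0}\frac{((U-u)\lambda)^m}{m!}\,e^{-U\lambda},$$

the $m$–th term is at most $(2/3)^me^{-U\lambda/4}$, because $(3U\lambda/4)^m/m!\le e^{3U\lambda/4}$. For $t\in[1,T]$, only $\mathcal O(\log T)$ values of $U$ are needed. Let $\mathcal V$ be the span of the functions $\lambda^me^{-U\lambda}$ for these $U$ and for $m\le C\log T$. It has dimension $\mathcal O(\log^2T)$. If $C$ is large enough, $Y(t)$ and $\bar G(t)$ lie within $T^{-2}$ of $\mathcal V$ for all $t\in[1,T]$.

Restrict $Q_1$ to $\mathcal V$. Let $X_0=0$, and for $1\le t\le T$ let $X_t$ be the projection of $X(t)$ onto $\mathcal V$. For $t\ge1$, the gradient of the restricted loss at $X_t$ is $G^1_t=\bar G(t)+\mathcal O(t^{\gamma-2})$. The sequence $(X_t)$ obeys (1) with the aggregates

$$F^1_t=X_t-\Big(1+\frac K{t+1}\Big)X_{t+1}.$$

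By Step 1, $F^1_t=\bar F(t)+\mathcal O(t^{\gamma-2})$ for $t\ge1$, and $F_0^1=\mathcal O(1)$. With (2), this gives a constant $C_1$, independent of $T$, such that

$$\|F^1_t-G^1_t\|^2\le s^2\|G^1_t\|^2+C_1(t+1)^{2\gamma-3}\qquad(0\le t<T).\tag{5}$$

*Step 4: absorbing the error term.* Add coordinates $\xi_j$ for $0\le j\le\lceil\log_2T\rceil$, and let

$$Q=Q_1+\sum_j2^{-j-2}\xi_j^2 .$$

Start $\xi_j$ at $M2^{j(\gamma-1/2)}$, and let the aggregate equal the true gradient on these coordinates. At time $t\le2^j$, the coordinate $\xi_j$ is still at least $(1-2^{-j-1})^t\ge1/2$ times its initial value.

Given $t<T$, choose $j$ with $t+1\le2^j<2(t+1)$. The gradient on $\xi_j$ is then at least $\frac M{12}(t+1)^{\gamma-3/2}$. For $M=12\sqrt{C_1}/s$, inequality (5) shows that the whole sequence is an $\alpha$–run.

Since $\gamma<1/2$, we have $R=\mathcal O(1)$. By (4), $Q(x_T)\ge Q_1(X_T)=\Omega(T^{2\gamma-1})$. By convexity, every minimizer is at distance at least $Q_1(X_T)/\|G_T^1\|=\Omega(T^\gamma)$ from $x_T$. □

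### 3.3. Attack in a fixed dimension

When time is unlimited, the adversary can use the coordinates one after the other.

**Proposition 2.** *Let $K=0$, $d\ge2$ and $D<c^{1-d}$. There are a least squares loss on $\mathbb R^d$ and a deterministic $\alpha$–run that converges to a global minimizer at distance at least $DR$ from $x^*$.*

*Proof.* Take $Q(x)=\frac12\sum_i\lambda_i\,x[i]^2$, with $\lambda_i=\varepsilon^{2i}$ for $i<d$ and $\lambda_d=0$. Define a vector $w$ backwards by $w[d]=1$ and $w[i]=\tan\alpha\,\|w_{>i}\|$, where $w_{>i}$ keeps only the coordinates after $i$. Then $\|w\|=c^{1-d}$. Let $u_i=w_{>i}/\|w_{>i}\|$, let $E_i$ be the $i$–th basis vector, and start at $x_0=w/\|w\|$.

For $i=1,\dots,d-1$ in turn, the adversary uses the error

$$e_t=-\lambda_i\,x_t[i]\,(s^2E_i+sc\,u_i)$$

for $\lceil\varepsilon^{-2i-1}\rceil$ steps. Its norm is $s\lambda_i|x_t[i]|\le s\|G_t\|$.

Each of these steps multiplies $x[i]$ by $1-c^2\lambda_i$ and adds $sc\,\lambda_ix[i]\,u_i$ to the later coordinates. The earlier coordinates only shrink. As $\varepsilon\to0$, the decay of the later coordinates over the phase vanishes. In the limit, the phase therefore adds $\tan\alpha\;x[i]\,u_i$ to $x$ and sets $x[i]$ to zero.

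This operation preserves $\langle w,x\rangle$, so the final point tends to $\|w\|E_d$. The adversary then stops, and gradient descent converges without changing the last coordinate. □

## 4. Limits of the attack, and a defense

### 4.1. A one–step inequality

Set $y_t=x_t-G_t$ and $P_t=Q(x_t)-\frac12\|G_t\|^2$. A convex function with $1$–Lipschitz gradient satisfies

$$Q(x')\ge Q(x)+\langle\nabla Q(x),x'-x\rangle+\tfrac12\|\nabla Q(x')-\nabla Q(x)\|^2$$

(see Taylor et al., 2017). Applied to $x_t$, $x_{t-1}$ and $0$, this reads

$$P_{t-1}\ge P_t+\langle G_t,y_{t-1}-y_t\rangle,\qquad 0\le P_t\le\langle G_t,y_t\rangle.\tag{6}$$

For least squares, we even have $\langle G_t,y_t\rangle=2P_t$.

**Lemma 1.** *Let $t\ge1$, $\tau>0$, $0<c'<1$ and $b=K/t$. Then*

$$\begin{aligned}&\tau P_t+(c'+b\tau)\langle G_t,y_t\rangle+\Big(1+2b-\frac{1-c'}\tau\Big)\frac{\|y_t\|^2}2+\tau\,\frac{1+c'}2\|G_t\|^2\\&\qquad\le\tau P_{t-1}+\frac{\|y_{t-1}\|^2}2+\frac{\tau\|e_{t-1}\|^2}{2(1-c')}+b\langle\tau G_t+y_t,x_0\rangle .\end{aligned}$$

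*Proof.* Write $G=G_t$, $y=y_t$ and $e=e_{t-1}$. By (1), $y_{t-1}-y=G+e+b(G+y-x_0)$. By (6) and the convexity of the squared norm,

$$\tau(P_t-P_{t-1})+\frac{\|y\|^2-\|y_{t-1}\|^2}2\le-\langle\tau G+y,\;G+e+b(G+y-x_0)\rangle .$$

Since $\langle G,y\rangle\ge0$, we have $\langle\tau G+y,G+y\rangle\ge\tau\langle G,y\rangle+\|y\|^2$. Young's inequality gives

$$\begin{aligned}c'\langle G,y\rangle-\langle\tau G+y,G+e\rangle&=-\tau\langle G,G+e\rangle-\langle y,(1-c')G+e\rangle\\&\le-\tau\langle G,G+e\rangle+\frac{1-c'}{2\tau}\|y\|^2+\frac{\tau\|(1-c')G+e\|^2}{2(1-c')}\\&=\frac{1-c'}{2\tau}\|y\|^2-\tau\,\frac{1+c'}2\|G\|^2+\frac{\tau\|e\|^2}{2(1-c')}.\end{aligned}$$

Substituting these two estimates proves the lemma. □

### 4.2. The attacks are optimal

**Proposition 3.** *Let $K=0$. Put $p=1-c$ for a convex loss and $p=\kappa$ for least squares. Every $\alpha$–run satisfies, for all $T\ge1$,*

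$$\mathbb E\,Q(x_T)\le\frac{4R^2}{c^2}\,T^{p-1},\qquad\mathbb E\|x_T\|^2\le\frac{12R^2}{c^2}\,T^p .$$

*Proof.* Smoothness gives $Q(x_{t+1})\le Q(x_t)-\frac12\|G_t\|^2+\frac12\|e_t\|^2$. So $\mathbb E\,Q(x_t)$ never increases, and

$$\sum_t\mathbb E\|G_t\|^2\le2Q(x_0)/c^2\le R^2/c^2.\tag{7}$$

Let $q=1$ for a convex loss and $q=2$ for least squares, so that $\langle G_t,y_t\rangle\ge qP_t$. Let $a=1-c+qc$. Then $ap=1-c$ and $a(1-p)=qc$. Define

$$W_t=P_t+\tfrac{1+c}2\|G_t\|^2\ge Q(x_t),\qquad\mathcal E_t=\mathbb E\big[a(t+1)W_t+\tfrac12\|y_t\|^2\big].$$

Apply Lemma 1 with $c'=c$ and $\tau=at$, and take expectations. Since $s^2/(1-c)=1+c$, the right side is at most $\mathcal E_{t-1}$. Since $P_t\ge W_t-\|G_t\|^2$, the left side is at least

$$\mathbb E\big[a(t+1-p)W_t+\tfrac12(1-p/t)\|y_t\|^2-qc\|G_t\|^2\big].$$

As $t+1-p\ge(t+1)(1-p/t)$, we obtain

$$(1-p/t)\,\mathcal E_t\le\mathcal E_{t-1}+qc\,\mathbb E\|G_t\|^2.\tag{8}$$

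By (6), $W_0+\frac12\|y_0\|^2\le\frac12\|x_0\|^2+\frac c2\|G_0\|^2\le R^2$, so $\mathcal E_0\le aR^2$. The inequality $1-p/t\ge(1-1/t)^p$, used for $t\ge2$, gives $\prod_{t\le T}(1-p/t)\ge(1-p)T^{-p}$. Unrolling (8) and using (7),

$$\mathcal E_T\le\frac{a+q/c}{1-p}\,R^2T^p\le\frac{4R^2}{c^2}\,T^p .$$

The bound on the loss follows. For the distance, use $\|x_T\|^2\le3(\frac12\|y_T\|^2+\|G_T\|^2)$ and $\|G_T\|^2\le2W_T$. □

To match Proposition 2, we use a quadratic potential that changes with time and loses a factor of at most $c^2$ per eigenvalue.

**Proposition 4.** *Let $K=0$. On a least squares loss in dimension $d$, every $\alpha$–run satisfies $\mathbb E\|x_t\|^2\le c^{-2(d-1)}R^2$ for all $t$.*

*Proof.* Diagonalize the Hessian, with eigenvalues $1\ge\lambda_1\ge\dots\ge\lambda_d\ge0$. We may assume $\lambda_1>0$. Let

$$V_{h,\mu}(x)=h\sum_i\max(1,\lambda_i/\mu)\,x[i]^2\;\ge\;h\|x\|^2 .$$

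Start with $h=1$ and $\mu=\lambda_1$, so that $V_{h,\mu}(x_0)=R^2$. We update $(h,\mu)$ deterministically so that $\mathbb E\,V_{h,\mu}(x_t)$ never increases. If $\mu=\lambda_d$, then $V_{h,\mu}$ is a multiple of $Q$, and we keep the parameters from then on.

Otherwise, let $\nu$ be the smallest eigenvalue that is at least $\mu$, and let $\nu^-$ be the largest one below $\mu$. Put $\beta=h/\mu$. Define $a_i=h$ if $\lambda_i<\mu$, and $a_i=\beta\lambda_i/(1-\lambda_i)$ otherwise. Define $w_i$ by $1/w_i=1/a_i+s^2/\beta$.

Since $x_{t+1}[i]=(1-\lambda_i)x_t[i]-e_t[i]$, the Cauchy–Schwarz inequality gives

$$w_i\,x_{t+1}[i]^2\le a_i(1-\lambda_i)^2x_t[i]^2+\frac\beta{s^2}\,e_t[i]^2 .$$

When $\lambda_i=1$, both $1/a_i$ and the first term on the right are read as $0$. Summing and using Definition 1,

$$\mathbb E\sum_iw_i\,x_{t+1}[i]^2\le\mathbb E\sum_i\big(a_i(1-\lambda_i)^2+\beta\lambda_i^2\big)x_t[i]^2\le\mathbb E\,V_{h,\mu}(x_t).$$

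Indeed, the coefficient in parentheses equals $\beta\lambda_i$ if $\lambda_i\ge\mu$, and is at most $h((1-\lambda_i)^2+\lambda_i)\le h$ otherwise. Now set

$$h'=\frac h{1+s^2\mu},\qquad\mu'=\mu\,\frac{1-c^2\nu}{1+s^2\mu}\in(0,\mu).$$

If $\lambda_i<\mu$, then $w_i=h'$. Otherwise, $w_i=\beta\lambda_i/(1-c^2\lambda_i)\ge h'\lambda_i/\mu'$. We may therefore take $(h',\max(\mu',\nu^-))$ as the next parameters.

Call a *phase* a maximal sequence of steps with the same $\nu$. There are at most $d-1$ phases, and each begins with $\mu=\nu$. A direct computation gives the invariant

$$\frac{h'}{s^2\mu'+c^2\nu}=\frac h{s^2\mu+c^2\nu}.$$

So throughout a phase, including its last step, $h$ stays above $c^2$ times its value at the start of the phase. Hence $h\ge c^{2(d-1)}$ at all times. □

### 4.3. Anchoring

Anchoring can be added to any aggregation rule at a cost of $\mathcal O(d)$ per step. We analyze it with an additional absolute error $\zeta$, which accounts for honest noise that does not vanish with the gradient.

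**Proposition 5.** *Suppose that $\mathbb E\|e_t\|^2\le s^2\,\mathbb E\|G_t\|^2+\zeta^2$ for all $t$. Let $p_K<p<1$ with $p\ne0$. Then, for all $T\ge1$,*

$$T\,\mathbb E\,Q(x_T)+\mathbb E\|x_T\|^2\le C\big(R^2\,T^{\max(p,0)}+\zeta^2T^2\big).$$

*Proof.* Choose $c'\in(0,c)$ so close to $c$ that $p'=1-c'-K(1+c')$ is below $p$. Put $m=\frac{s^2}{2(1-c')}$ and $m'=\frac{1+c'}2$. Then $m<m'$. Define

$$\mathcal E_t=\mathbb E\Big[\frac{t+1}{1+K}\big(P_t+m\|G_t\|^2\big)+\frac12\|y_t\|^2\Big].$$

Apply Lemma 1 with $\tau=t/(1+K)$. Its last term is at most

$$R\|G_t\|+\frac KtR\|y_t\|\le\tau\,\frac{m'-m}2\|G_t\|^2+\frac{p-p'}{2t}\|y_t\|^2+\frac{CR^2}t .$$

Using $\langle G_t,y_t\rangle\ge P_t$ and taking expectations, we get

$$\mathbb E\Big[\frac{t+1-p'}{1+K}P_t+\frac{t\,(m+m')}{2(1+K)}\|G_t\|^2+\Big(1-\frac pt\Big)\frac{\|y_t\|^2}2\Big]\le\mathcal E_{t-1}+C\Big(\frac{R^2}t+\zeta^2t\Big).$$

Since $p'<p$ and $m<m'$, the left side is at least $(1-p/t)\mathcal E_t$ for all $t$ beyond a constant $t_0$. Its three coefficients are positive for every $t\ge1$, and $\mathcal E_0\le CR^2$, so $\mathcal E_t\le C(R^2+\zeta^2)$ for $t\le t_0$.

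Finally, $\prod_{j=t}^T(1-p/j)^{-1}\le C(T/t)^p$. Therefore

$$\mathcal E_T\le C\sum_{t=1}^T\Big(\frac Tt\Big)^p\Big(\frac{R^2}t+\zeta^2t\Big)\le C'\big(R^2\,T^{\max(p,0)}+\zeta^2T^2\big).$$

The quantity to be bounded is $\mathcal O(\mathcal E_T)$. □

**Corollary 1** (Threshold). *If $K>\tan^2(\alpha/2)$, every $\alpha$–run on a convex loss has $\mathbb E\|x_T\|^2=\mathcal O(R^2)$ and $\mathbb E\,Q(x_T)=\mathcal O(R^2/T)$, uniformly in the dimension. If $K<\tan^2(\alpha/2)$, both bounds fail by a power of $T$.*

*Proof.* In the first case $p_K<0$, and Proposition 5 applies with some $p<0$. The second case is Proposition 1. □

In particular, $K=1$ works for every $\alpha<\pi/2$, so the master need not know $\alpha$, $R$ or $T$.

## 5. Evaluation against existing rules

We now prove that the attack passes actual aggregation rules when the honest noise is Gaussian. Let $K=0$ and $0<\rho\le1$. Each honest worker independently sends $G_t+\sigma_tZ/\sqrt d$, where $Z\sim\mathcal N(0,I_d)$ and $\sigma_t=\rho\|G_t\|$. Constants may now also depend on $\rho$.

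**Proposition 6.** *In each of the following cases, there is a loss on which the adversary achieves the bounds of Proposition 1 with probability at least $0.99$.*

1. *The rule is Krum or GeoMed with $n\ge2f+3\ge5$, a single worker is Byzantine, $\sin\alpha<\rho$, and $d\ge C(\log^2T+\log n)$.*
2. *The rule is Bulyan with $4f+3\le n\le5f$, there are $f\ge C\log(dT)$ Byzantine workers, $d\ge C(\log^2T+n)$, and $\sin\alpha=\rho/(10C_0)$ for an absolute constant $C_0$.*

*Proof.* (1) Pad the loss of Proposition 1 with unused coordinates. The Byzantine worker sends the prescribed vector $F_t$. Squared distances between honest vectors concentrate around $2\sigma_t^2$. Their squared distances to $F_t$ concentrate around $\sigma_t^2+\|e_t\|^2\le(1+s^2/\rho^2)\sigma_t^2$.

So, except with probability $\mathcal O(n^2)e^{-\Omega(d)}$, every distance to $F_t$ is smaller than every distance between honest vectors. Comparing scores term by term shows that both rules then return $F_t$. Take a union bound over the $T$ steps.

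(2) We use the dual form of a theorem of Kashin (1977). There are an absolute constant $C_0\ge1$ and a subspace $\mathcal W\subset\mathbb R^d$ of dimension $\lfloor d/2\rfloor$ with the following property: every $w\in\mathcal W$ is the orthogonal projection of a vector whose coordinates are at most $C_0\|w\|/\sqrt d$ in absolute value.

Place the loss of Proposition 1 in $\mathcal W$, and compose it with the projection onto $\mathcal W$. Lift $e_t$ to a vector $\tilde e_t$ with $\|\tilde e_t\|_\infty\le\sigma_t/(10\sqrt d)$. All Byzantine workers send $B=G_t+\tilde e_t$. It suffices to show that Bulyan returns $B$.

As in (1), the first $f$ runs of Krum select the copies of $B$. The remaining runs select a set $S$ of $n-3f\ge n/4$ honest workers. Let $\mathbf Z$ be the $(n-f)\times d$ matrix whose rows are the honest vectors $Z$. Write $\mathbf Z=\Sigma U$ with $\Sigma=(\mathbf Z\mathbf Z^\top)^{1/2}$. The set $S$ depends only on $\Sigma$, and $U$ is independent of $\Sigma$ by rotation invariance.

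Let $\Sigma'$ be an independent copy of $\Sigma$. Then $\mathbf Z'=\Sigma'U$ is a standard Gaussian matrix independent of $S$. The singular values of such a matrix lie within $\sqrt n+r$ of $\sqrt d$, except with probability $2e^{-r^2/2}$ (Davidson & Szarek, 2001). Hence, except with probability $\mathcal O(d)\,e^{-\Omega(f)}$:

- $\|\Sigma\Sigma'^{-1}-I\|\le10^{-3}$;
- each column of $\mathbf Z'$ has squared norm at most $2n$;
- in each column of $\mathbf Z'$, at least a third of the entries indexed by $S$ exceed $0.2$, and at least a third are below $-0.2$.

Since $\mathbf Z=\Sigma\Sigma'^{-1}\mathbf Z'$, the two matrices differ by more than $0.1$ in at most $n/5000$ entries of each column. So on each coordinate, more than a quarter of $S$ lies strictly on each side of the Byzantine value.

Each side therefore holds fewer than $\frac34(n-3f)\le\frac12(n-2f)$ selected values, and the Byzantine value is the median. It occurs $f\ge n-4f$ times, so Bulyan returns it. Take a union bound over the $T$ steps. □

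A leeway of $\mathcal O(\sigma/\sqrt d)$ per coordinate is thus enough for polynomial drift, even on a least squares loss.

## 6. Concluding remarks

Gradient descent with relative errors has been studied extensively. De Klerk et al. (2020) give tight linear rates under strong convexity. Gaucher et al. (2026) reduce Byzantine learning to inexact gradients, as we do in Section 2.3, and also assume strong convexity. For convex losses, rates of order $1/T$ are known when the iterates are assumed to stay in a bounded set (Berahas et al., 2021). Proposition 1 shows that, for gradient descent, the radius of this set cannot be replaced by the initial distance.

The closest work is that of Vernimmen and Glineur (2025), who study our deterministic model with $K=0$. They bound the squared gradient norm in terms of the initial excess loss. To our knowledge, the sharp rate for the classical criterion, excess loss in terms of initial distance, was not known. For a relative error $\delta=\sin\alpha$, it is $T^{-\sqrt{1-\delta^2}}$. In the Byzantine literature, Hoang (2024) shows that high–dimensional linear and logistic regression can be manipulated despite robust aggregation, without confining the adversary to a cone.

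Several of our tools are borrowed. The potential $tQ+\frac12\|x\|^2$ is classical, and so is the use of multipliers for quadratic error constraints (Lessard et al., 2016). Smoothed maxima of linear functions are a usual source of hard instances (Guzmán & Nemirovski, 2015). Trading the growth of a norm against the decay of an error recalls the analysis of greedy approximation by DeVore and Temlyakov (1996). Regularization is a standard remedy for inexact gradients; what Section 4.3 adds is the exact strength that a fading weight decay needs.

Some questions remain. Our upper bounds use the mean–square form of the cone and a constant learning rate. At $K=\tan^2(\alpha/2)$, Proposition 5 gives a drift of $T^{o(1)}$, and we do not know its exact order. Finally, the exponents are exact for the cone guarantee, whereas Proposition 6 gives only lower bounds for the individual rules. Finding the exact exponent of Bulyan as a function of $f/n$ and $\rho$ is a natural next step.
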